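# Projections and wavelet thresholding in the spaces $BV^{\mathbb A}(\mathbb R^d)$

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we determine the homogeneous constant coefficient differential operators $\mathbb A$ on $\mathbb R^d$, $d\ge2$, for which wavelet thresholding is stable in the semi-norm $|u|_{\mathbb A}=\int|\mathbb Au|$. The gradient gives the total variation, the symmetric gradient gives the space BD of plasticity theory, and $\nabla^2$ gives functions of bounded Hessian. By Ornstein's theorem [10], $|u|_{\mathbb A}$ does not in general control the individual derivatives of $u$ in $L_1$, so the problem cannot be reduced to BV.

To our knowledge stability has been proved only for the gradient, with coefficients normalized in BV. For the Haar system this is due to Cohen, DeVore, Petrushev and Xu [7] when $d=2$ and to Wojtaszczyk [16] when $d\ge2$. Other compactly supported wavelets were treated in [4]. The argument of [16] leads from the co-area formula to bounded averaging projections, and from these to thresholding. It yields near minimizers of $\|f-g\|_q^q+t|g|_{BV}$ for the single exponent $q=d/(d-1)$, so it reaches the Rudin–Osher–Fatemi functional [11] only in the plane.

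We work with compactly supported orthonormal wavelets of class $C^k$, where $k$ is the order of $\mathbb A$. For the gradient the Haar system is also allowed. We assume that $\mathbb A$ involves every component of $u$. Our main result is Theorem 5:

*thresholding of the coefficients normalized in $|\cdot|_{\mathbb A}$ is stable if and only if $\mathbb A$ is elliptic and*
$$\bigcap_{\xi\ne0}\operatorname{range}\mathbb A(\xi)=\{0\}.$$

This is the *canceling* condition, introduced by Van Schaftingen [14] to characterize the endpoint Sobolev inequality.

More is true for $\mathbb C$-elliptic operators, which include the three examples above. For them thresholding is stable in every $L_r$ normalization, $1\le r<\infty$ (Corollary 8). With level dependent thresholds it gives near minimizers of $\|f-g\|_q^q+t|g|_{\mathbb A}$ for every $1<q<\infty$ (Theorem 6). In particular, a single Haar thresholding minimizes the Rudin–Osher–Fatemi functional up to a constant factor in every dimension $d\ge2$.

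Among first order elliptic operators, $\mathbb C$-ellipticity is necessary for the case $q=2$ of this result (Theorem 7). It is also necessary for the boundedness of locally refined projections (Theorem 3). So thresholding can be stable even when the analogue of the projection theorem of [16] is false.

The proof of stability has two parts.

1. A summation by parts bounds an arbitrary wavelet projection by a sum over the *boundary* of its index set (Proposition 7).
2. A weak type estimate controls the boundary terms, which involve scaling functions as well as wavelets (Theorem 2). For wavelet coefficients of BV functions such estimates were proved in [6]. We obtain ours from the Poisson integral of $\mathbb Au$.

## 2 Basic notation

Let $d\ge2$, let $V,W$ be finite dimensional Euclidean spaces, and let $(v_i)$ be an orthonormal basis of $V$. For $k\ge1$ and linear maps $A_\beta:V\to W$ we put
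$$\mathbb A=\sum_{|\beta|=k}A_\beta\partial^\beta,\qquad \mathbb A(\xi)=\sum_{|\beta|=k}\xi^\beta A_\beta .$$
We always assume that none of the polynomials $\mathbb A(\xi)v_i$ vanishes identically.

Fix $1<q<\infty$. The space $BV^{\mathbb A}$ consists of those $u\in L_q(\mathbb R^d;V)$ for which $\mathbb Au$ is a finite measure, and $|u|_{\mathbb A}$ is the total variation of this measure. Until Section 7 the exponent $q$ serves only to make series converge. The semi-norm is lower semicontinuous under convergence of distributions. Hence the triangle inequality applies to series and integrals which converge in $L_q$.

Let $\varphi,\psi$ be a real, compactly supported, orthonormal scaling function and wavelet on $\mathbb R$. Throughout the paper we assume that

*either $\varphi,\psi\in C^k(\mathbb R)$, or $\mathbb A=\nabla$ and $\psi$ is the Haar function.*

Let $\psi^\epsilon$ be the $2^d-1$ tensor product wavelets. Let $\mathcal D_j$ be the set of cubes $Q=2^{-j}(\nu+[0,1)^d)$, $\nu\in\mathbb Z^d$, and write $\ell(Q)=2^{-j}$. For an index $\mathfrak s=(Q,\epsilon,i)$ we put $Q_{\mathfrak s}=Q$, $\ell_{\mathfrak s}=\ell(Q)$ and
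$$\psi_{\mathfrak s}(x)=2^{j(d-k)}\psi^\epsilon(2^jx-\nu)v_i,\qquad c_{\mathfrak s}(u)=2^{jk}\int\langle u(x),v_i\rangle\,\psi^\epsilon(2^jx-\nu)\,dx .$$
The number $|\psi_{\mathfrak s}|_{\mathbb A}$ does not depend on $Q$, and the Fourier transform shows that it is positive. Thus $|\psi_{\mathfrak s}|_{\mathbb A}\sim1$.

The expansion $u=\sum c_{\mathfrak s}(u)\psi_{\mathfrak s}$ converges unconditionally in $L_q$. Let $P_j$ be the multiresolution projections and let $\Delta_Qu=\sum_{Q_{\mathfrak s}=Q}c_{\mathfrak s}(u)\psi_{\mathfrak s}$, so that $P_{j+1}-P_j=\sum_{Q\in\mathcal D_j}\Delta_Q$. In the $C^k$ case the $P_j$ reproduce polynomials of degree $\le k$, and in the Haar case they reproduce constants. For these facts see [9].

Let $Q^*$ be the open cube concentric with $Q$ of side $\kappa\ell(Q)$. We fix an odd integer $\kappa$ so large that $Q^*$ contains the supports of the wavelets attached to $Q$, and of all scaling functions of that level whose supports meet $\overline Q$. For $Q\in\mathcal D_j$ define
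$$a_Q(u)=|\mathbb AP_ju|(Q)+\sum_{Q_{\mathfrak s}=Q}|c_{\mathfrak s}(u)| .$$
If a polynomial $T$ is reproduced by all the $P_j$, then its wavelet coefficients vanish, and scaling gives
$$a_Q(u)\le C\ell(Q)^{-k}\int_{Q^*}|u-T|+\int_Q|\mathbb AT| . \tag{1}$$

Constants $C,c>0$ may depend on $\mathbb A$, the wavelets and the exponents involved. They never depend on the function or on the threshold.

**Lemma 1.** *Let $h_Q=b\,\ell(Q)^{-\sigma}$ with $b,\sigma>0$, and let $1\le p<\infty$. For every family $S$ of dyadic cubes*
$$\Big\|\sum_{Q\in S}h_Q\mathbf 1_{Q^*}\Big\|_p^p\le C\sum_{Q\in S}h_Q^p|Q| .$$

*Proof.* A point lies in boundedly many $Q^*$ of each level. So at every point the sum is at most a constant times the supremum of its terms. □

## 3 Algebraic conditions

The operator $\mathbb A$ is *elliptic* if $\mathbb A(\xi)$ is injective for all $\xi\in\mathbb R^d\setminus\{0\}$. It is *$\mathbb C$-elliptic* if the complexified symbol is injective for all $\xi\in\mathbb C^d\setminus\{0\}$. For an integer $0\le m\le d-1$ we consider the following condition, taken from [2] and [12].

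$(C_m)$ *For every $e\in W\setminus\{0\}$ there is an $m$-dimensional subspace $E\subset\mathbb R^d$ such that $e\notin\mathbb A(\xi)V$ for all $\xi\in E\setminus\{0\}$.*

Condition $(C_0)$ always holds, and $(C_1)$ says exactly that $\mathbb A$ is canceling. The operators $\nabla^k$ and the symmetric gradient are $\mathbb C$-elliptic. The operator $\nabla\Delta$ and the Hodge system $(d,d^*)$ on 2-forms in $\mathbb R^4$ are elliptic and canceling, but not $\mathbb C$-elliptic. The Laplacian is not canceling.

We will use the "only if" part of the next theorem.

**Theorem 1 ([14]).** *The inequality $\|\nabla^{k-1}u\|_{d/(d-1)}\le C|u|_{\mathbb A}$ holds for all $u\in C_c^\infty(\mathbb R^d;V)$ if and only if $\mathbb A$ is elliptic and canceling.*

The connection between $\mathbb C$-ellipticity and the dimension estimates of [2] was made in [1]. We include a short proof of the fact that we need.

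**Proposition 2.** *Every $\mathbb C$-elliptic operator satisfies $(C_{d-1})$.*

*Proof.* Fix $e\neq0$ and let $Y$ be the complex algebraic set $\{(\zeta,v):\mathbb A(\zeta)v=e\}$. Since $|\mathbb A(\zeta)v|\ge c|\zeta|^k|v|$, the coordinates of the tensor $v\otimes\zeta^{\otimes k}$ are bounded on $Y$. By Chevalley's theorem a polynomial maps $Y$ onto a finite or cofinite subset of $\mathbb C$. So this tensor takes finitely many values on $Y$. Each value is non-zero and determines the line $\mathbb C\zeta$. Thus the real $\xi$ with $e\in\mathbb A(\xi)V$ lie on finitely many lines, and some hyperplane contains none of these lines. □

Our counterexamples come from the function $v/(\zeta\cdot x)$, which is used in [5] to disprove trace inequalities. Put $\delta=1/(4\kappa\sqrt d)$, and write $\frac12K$ for the concentric half of a cube $K$.

**Lemma 3.** *Let $k=1$ and let $\mathbb A$ be elliptic but not $\mathbb C$-elliptic. There are $c,C>0$ such that for every $N$ one can find $u\in C_c^\infty$ with $|u|_{\mathbb A}\le C$, finitely many disjoint dyadic cubes $K$ with $\sum\ell(K)^{d-2}\ge N$, and for each $K$ an index $\mathfrak s$ with*
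$$Q_{\mathfrak s}^*\subset\tfrac12K,\qquad c\,\ell(K)\le\ell_{\mathfrak s}\le\tfrac\delta8\ell(K),\qquad |c_{\mathfrak s}(u)|>c\,\ell_{\mathfrak s}^{d-2}.$$

*Proof.* Take non-zero complex $\zeta,v$ with $\mathbb A(\zeta)v=0$. By ellipticity $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are linearly independent. For a distribution $F$ on $\mathbb C$ we have
$$\mathbb A\big(F(\zeta\cdot x)v\big)=(\bar\partial F)(\zeta\cdot x)\,\mathbb A(\bar\zeta)v .$$
Let $u_0=\vartheta(x)v/(\zeta\cdot x)$, where $\vartheta\in C_c^\infty$ equals 1 on the unit ball. Since $\bar\partial(1/z)$ is a point mass, $\mathbb Au_0$ is a finite measure.

Put $b=2\sqrt d\,|\zeta|$. For complex $z$ with $b\le|z|\le2b$ consider $g_z(y)=v/(z+\zeta\cdot y)$ on $I=[0,1)^d$. We claim that $c_{\mathfrak s}(g_z)\ne0$ for some $\mathfrak s$ with $Q^*_{\mathfrak s}\subset\frac12I$ and $\ell_{\mathfrak s}\le\delta/8$. Otherwise $g_z=P_jg_z$ near the center $y_0$ of $I$ for all large $j$. The functions $g_z(y_0+2^{-j}y)$, $y\in I$, then lie in the finite dimensional space spanned on $I$ by the scaling functions of level 0. But they are linearly independent, because as functions of $\zeta\cdot y$ they have distinct poles. This proves the claim. By compactness, finitely many indices serve all $z$, with $|c_{\mathfrak s}(g_z)|\ge c$.

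Now take the dyadic cubes $K=y_K+rI$ contained in the unit ball with $r=8^{-l}$ and $b\le|\zeta\cdot y_K|/r\le2b$. On such a cube $br/2\le|\zeta\cdot x|\le5br/2$, so these cubes are disjoint. For each large $l$ there are at least $cr^{2-d}$ of them. We have $u_0(y_K+ry)=r^{-1}g_z(y)$ with $z=\zeta\cdot y_K/r$, so each $K$ has an index with the required properties for $u_0$. It remains to pass to the real or the imaginary part, keep finitely many cubes, and mollify. □

## 4 Poisson integrals

In this section $\mathbb A$ is elliptic and satisfies $(C_m)$. Put
$$\mathbb B(\xi)=(\mathbb A(\xi)^*\mathbb A(\xi))^{-1}\mathbb A(\xi)^*,\qquad \Pi(\xi)=I-\mathbb A(\xi)\mathbb B(\xi).$$
Then $\Pi(\xi)$ is the orthogonal projection onto $(\mathbb A(\xi)V)^\perp$. It is even, homogeneous of degree 0 and smooth for $\xi\ne0$. Let $p_t$ be the Poisson kernel, $\hat p_t(\xi)=e^{-t|\xi|}$. Its explicit formula gives
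$$p_t(x)\le(1+|x-y|/t)^{d+1}p_t(y). \tag{2}$$

We follow an idea of Ayoush, Stolyarov and Wojciechowski [3], developed by Stolyarov in [13]: at a given scale, either smoothing lowers the $L_1$ norm, or the field has an almost constant direction and so cannot concentrate. The next lemma is a quantitative form of the second alternative. For exactly constant direction compare [12, Theorem 1.3].

**Lemma 4.** *There is a constant $C_0$, and for each $R\ge1$ a constant $C_R$, such that for all $t>0$ and all $f\in L_1(\mathbb R^d;W)$ with $\Pi\hat f=0$ we have pointwise*
$$p_{t/R}*|f|\le C_0R^{d-m}\,p_t*|f|+C_R\big(p_t*|f|-|p_t*f|\big). \tag{3}$$

*Proof.* For $m=0$ this follows from $p_{t/R}\le R^dp_t$, so let $m\ge1$. It suffices to treat $t=1$ and the point 0. Choose a unit vector $e$ with $\langle e,\int p_1f\rangle=|\int p_1f|$.

For a subspace $E$ write $x=(x',x'')\in E\oplus E^\perp$. By $(C_m)$ and the compactness of the unit sphere of $W$, there are $c,r_0>0$ and finitely many $m$-dimensional subspaces, all independent of $e$, such that for one of them
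$$|\Pi(\xi)e|\ge c\qquad\text{whenever } |\xi''|\le1,\ |\xi|\ge r_0. \tag{4}$$

Let $\vartheta\ge0$ be a smooth compactly supported function on $E$, equal to 1 on the unit ball. Let $\chi\ge0$ be a Schwartz function on $E^\perp$ which is at least 1 on the unit ball and has spectrum in the unit ball. Put
$$G(x)=p_{1/R}(x',0)\,\vartheta(x')\chi(x'').$$
Then $p_{1/R}\le G+Cp_1$ and $\int G(x)(1+|x|)^{d+1}dx\le CR^{d-m}$. Take a real Schwartz function $\rho$ with $\hat\rho=1$ for $|\xi|\le r_0$, and let $\eta=G-\rho*G$. By (2) we have $|\rho*G|\le CR^{d-m}p_1$. Hence
$$p_{1/R}\le\eta+CR^{d-m}p_1 , \tag{5}$$
with $C$ independent of $R$.

The spectrum of $\eta$ lies in the set described in (4). Therefore
$$\hat\Theta(\xi)=\hat\eta(\xi)\,\frac{\Pi(\xi)e}{|\Pi(\xi)e|^2}$$
defines a real Schwartz field with $|\Theta|\le C'_Rp_1$, uniformly in $e$. We have $\langle\Theta,e\rangle=\eta$, and $\int\langle\Theta,f\rangle=0$ by Parseval's formula. Since $|\,|f|e-f|^2=2|f|(|f|-\langle e,f\rangle)$, the Cauchy–Schwarz inequality gives
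$$\int\eta|f|=\int\langle\Theta,|f|e-f\rangle\le C'_R\Big(2\int p_1|f|\Big)^{1/2}\Big(\int p_1|f|-\Big|\int p_1f\Big|\Big)^{1/2}.$$
The right hand side is at most $\int p_1|f|+C_R\big(\int p_1|f|-|\int p_1f|\big)$. Together with (5) this proves (3). □

Now let $u\in BV^{\mathbb A}$ and $\mu=\mathbb Au$, so that $\Pi\hat\mu=0$. For $0<s<t$ put
$$U_t=|p_t*\mu|,\qquad D_{s,t}=p_{t-s}*U_s-U_t\ge0 .$$
We have $\|D_{s,t}\|_1=\|U_s\|_1-\|U_t\|_1$ and $\|U_t\|_1\le|u|_{\mathbb A}$. With $t_j=2^{-j}$, telescoping gives
$$\sum_{j\in\mathbb Z}\|D_{t_{j+l},t_j}\|_1\le l\,|u|_{\mathbb A},\qquad l=1,2,\dots \tag{6}$$

**Proposition 5.** *If $\alpha<m$, then for every $\lambda>0$*
$$\sum_{j\in\mathbb Z}\lambda t_j^{\alpha-d}\,\big|\{U_{t_j}>\lambda t_j^{\alpha-d}\}\big|\le C|u|_{\mathbb A}.$$

*Proof.* Put $Z_t=t^{d-\alpha}U_t/\lambda$. Let $R=2^L$, where $L\ge1$ will be chosen below. For a given $t$ let $s=t/R$ and $D=D_{s/2,t}$. Apply Lemma 4 to $f=p_{s/2}*\mu$, with the scales $s/2$ and $t-s/2$. After renaming $C_R$ we get
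$$U_s\le C_0(2R)^{d-m}(U_t+D)+C_RD .$$
The function $U_t+D=p_{t-s/2}*U_{s/2}$ is the Poisson integral of a non-negative function. So (2) gives
$$(U_t+D)(y)\le2^{d+1}\omega(x-y)\,(U_t+D)(x),\qquad \omega(x)=(1+|x|/t)^{d+1}.$$

Call a pair $(x,y)$ *exceptional* if $U_t(x)\le D(x)$ or $U_s(y)\le2C_RD(y)$. For all other pairs the last two inequalities give
$$Z_t(x)\ge\frac{N\,Z_s(y)}{\omega(x-y)},\qquad N=\frac{R^{m-\alpha}}{C_1}, \tag{7}$$
where $C_1$ does not depend on $R$. Consider the measure
$$d\gamma=p_{t-s}(x-y)U_s(y)\,dx\,dy .$$
Its marginals have densities $U_t+D_{s,t}$ and $U_s$. Since $\|D_{s,t}\|_1\le\|D\|_1$, the exceptional pairs have $\gamma$-measure at most $(2+2C_R)\|D\|_1$.

Let $\varepsilon=1/(2d+2)$ and $\Phi(z)=z^\varepsilon/(1+z^\varepsilon)$. We have
$$\int\omega^\varepsilon p_{t-s}\le C_2:=\int(1+|x|)^{1/2}p_1(x)\,dx<\infty .$$
Since $\alpha<m$, we can fix $L$ so that $N^\varepsilon\ge2^\varepsilon C_2$. For $z>0$ the quantity $\Phi(Nz/\omega)=(1+(Nz)^{-\varepsilon}\omega^\varepsilon)^{-1}$ is a convex decreasing function of $\omega^\varepsilon$. Jensen's inequality gives
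$$\int\Phi\big(Nz/\omega(x)\big)\,p_{t-s}(x)\,dx\ge\Phi(2z). \tag{8}$$

Put $J(t)=\int U_t\,\Phi(Z_t)$, so that $0\le J(t)\le|u|_{\mathbb A}$. The function $\Phi$ is increasing with values in $[0,1]$, so (7) and (8) yield
$$J(t)+\|D\|_1\ge\int\Phi(Z_t(x))\,d\gamma\ge\int U_s\,\Phi(2Z_s)-(2+2C_R)\|D\|_1 .$$
For $z\ge1$ we have $z(\Phi(2z)-\Phi(z))\ge(1-2^{-\varepsilon})/4$. Subtracting $J(s)$ we obtain
$$c\,\lambda s^{\alpha-d}\,|\{Z_s>1\}|\le J(t)-J(s)+C\|D_{s/2,t}\|_1 .$$
Now sum over $t=t_j$, $|j|\le n$. The differences of $J$ add up to at most $L|u|_{\mathbb A}$, and the remaining terms are bounded by (6). Let $n\to\infty$. □

**Lemma 6.** *Let $F_j=\sum_{l>j}2^{j-l}D_{t_l,t_j}$. Then $\sum_j\|F_j\|_1\le2|u|_{\mathbb A}$, and*
$$a_Q(u)\le C|Q|\,(U_{t_j}+F_j)(x)\qquad\text{for } x\in Q\in\mathcal D_j. \tag{9}$$

*Proof.* The first assertion follows from (6). Fix $x\in Q$ and write $\Gamma=(U_{t_j}+F_j)(x)$. Let $\chi$ be smooth and radial, equal to 1 for $|\xi|\le1$ and to 0 for $|\xi|\ge2$. Define $u_l$ by $\hat u_l(\xi)=\chi(t_l\xi)\hat u(\xi)$. Away from the origin we have, for every $t$,
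$$\hat u=i^{-k}\,\mathbb B(\xi)\,e^{t|\xi|}\,\widehat{p_t*\mu}. \tag{10}$$

*High frequencies.* By (10), $u_l-u_{l-1}$ is the convolution of $p_{t_l}*\mu$ with a dilate of a fixed Schwartz kernel, and $|u_l-u_{l-1}|\le Ct_l^k\,p_{t_l}*U_{t_l}$. Also $\mathbf 1_{Q^*}\le C|Q|\,p_{t_j}(x-\cdot)$, and $p_{t_j+t_l}\le Cp_{t_j-t_l}$ for $l>j$. Hence
$$\int_{Q^*}|u-u_j|\le C|Q|\sum_{l>j}t_l^k\,(U_{t_j}+D_{t_l,t_j})(x)\le C|Q|\,t_j^k\,\Gamma . \tag{11}$$

*Low frequencies.* Suppose that a symbol $\sigma$ vanishes for $|\xi|\ge2$ and satisfies $|\partial^\beta\sigma|\le C_\beta|\xi|^{1-|\beta|}$ for all $\beta$. Splitting it into dyadic annuli, we see that its kernel is bounded by
$$C\sum_{l\ge0}2^{-l(d+1)}(1+2^{-l}|y|)^{-d-2}\le Cp_1(y).$$
This applies to $(e^{|\xi|/2}-1)\chi(\xi)$ and to $\xi^\beta\mathbb B(\xi)e^{|\xi|/2}\chi(\xi)$ with $|\beta|=k+1$. The kernel of $\chi$ itself is a Schwartz function. By (10) and scaling,
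$$|\mathbb Au_j|+t_j|\nabla^{k+1}u_j|\le C\,p_{t_{j+1}}*U_{t_{j+1}} .$$
No polynomial term arises from the origin, because $u\in L_q$. By (2) the right hand side is at most $C\Gamma$ on $Q^*$.

Let $T$ be the Taylor polynomial of $u_j$ at $x$ of degree $k$. Then $|u_j-T|\le Ct_j^k\Gamma$ on $Q^*$, and $|\mathbb AT|=|\mathbb Au_j(x)|\le C\Gamma$. In the Haar case $\mathbb A=\nabla$, and the constant $T=u_j(x)$ satisfies the same two bounds. Now (9) follows from (1) and (11). □

**Theorem 2.** *Let $\mathbb A$ be elliptic and satisfy $(C_m)$, and let $\alpha<m$. For all $u\in BV^{\mathbb A}$ and $\lambda>0$ we have $\sup_j|P_ju|_{\mathbb A}\le C|u|_{\mathbb A}$ and*
$$\sum_{Q:\ a_Q(u)>\lambda\ell(Q)^\alpha}\lambda\,\ell(Q)^\alpha\le C|u|_{\mathbb A}. \tag{12}$$

*Proof.* The first bound follows by averaging (9) over each $Q\in\mathcal D_j$ and summing. Put $\tau_j=\lambda t_j^{\alpha-d}$. If $Q\in\mathcal D_j$ occurs in (12), then by (9) every point of $Q$ satisfies $U_{t_j}>c\tau_j$ or $F_j>c\tau_j$. So level $j$ contributes at most $\tau_j|\{U_{t_j}>c\tau_j\}|+C\|F_j\|_1$. Proposition 5 and Lemma 6 complete the proof. □

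## 5 Projections

For a family $S$ of dyadic cubes let $P_Su=\sum_{Q\in S}\Delta_Qu$. Call $Q$ and $Q'$ *adjacent* if one is a child of the other, or if they have the same size and $Q'$ meets $Q^*$. This relation is symmetric. Each cube has boundedly many adjacent cubes, all of comparable size. Let $\partial S$ be the set of cubes $Q$ for which $\mathbf 1_S(Q)\ne\mathbf 1_S(Q')$ for some adjacent $Q'$.

**Proposition 7.** *If $\mathbb A$ is elliptic, then for every family $S$ and every $u\in BV^{\mathbb A}$*
$$|P_Su|_{\mathbb A}\le C|u|_{\mathbb A}+C\sum_{Q\in\partial S}a_Q(u). \tag{13}$$

*Proof.* Let $\nu_j=\mathbb AP_ju$ and $\sigma_j=\sum_{Q\in S\cap\mathcal D_j}\mathbf 1_Q$. We have the identity of measures
$$\mathbb A\sum_{Q\in S\cap\mathcal D_j}\Delta_Qu=\sigma_j(\nu_{j+1}-\nu_j)+\sum_{Q\in\mathcal D_j}(\mathbf 1_S(Q)-\sigma_j)\,\mathbb A\Delta_Qu .$$
A term of the last sum vanishes unless $Q\in\partial S$, and its mass is at most $Ca_Q(u)$. Summation by parts gives
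$$\sum_{j=-n}^n\sigma_j(\nu_{j+1}-\nu_j)=\sigma_n\nu_{n+1}-\sigma_{-n}\nu_{-n}+\sum_{j=-n+1}^n(\sigma_{j-1}-\sigma_j)\nu_j .$$
The first two terms have mass at most $C|u|_{\mathbb A}$, by Theorem 2 with $m=0$. On a cube $Q\in\mathcal D_j$ the measure $(\sigma_{j-1}-\sigma_j)\nu_j$ vanishes unless $Q\in\partial S$, and its mass there is at most $a_Q(u)$. Let $n\to\infty$ and use lower semicontinuity. □

A *mesh function* is a positive function $h$ on $\mathbb R^d$ with Lipschitz constant at most $\delta=1/(4\kappa\sqrt d)$. It defines the locally refined projection
$$P^h=P_S,\qquad S=\{Q:\ell(Q)>h(x_Q)\},$$
where $x_Q$ is the center of $Q$. These projections are counterparts of the averaging projections of [16].

For first order $\mathbb C$-elliptic operators we use two facts from [5]. The kernel $\ker\mathbb A$ is a finite dimensional space of polynomials. On every ball $B$ the Poincaré inequality
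$$\inf_{T\in\ker\mathbb A}\int_B|u-T|\le C\operatorname{diam}(B)\,|\mathbb Au|(B) \tag{14}$$
holds.

**Theorem 3.** *Let $\mathbb A$ be elliptic of order one.*

1. *If $\mathbb A$ is $\mathbb C$-elliptic and the $P_j$ reproduce $\ker\mathbb A$, then $|P^hu|_{\mathbb A}\le C|u|_{\mathbb A}$ for all mesh functions $h$ and all $u\in BV^{\mathbb A}$.*
2. *If $\mathbb A$ is not $\mathbb C$-elliptic, then no such constant $C$ exists.*

*Proof.* 1. Let $B_Q$ be the ball circumscribed about $Q^*$. By (1) and (14), $a_Q(u)\le C|\mathbb Au|(B_Q)$. If $Q\in\partial S$, then $h$ takes in $B_Q$ a value less than $2\ell(Q)$ and a value at least $\ell(Q)/2$. Its oscillation on $B_Q$ is at most $\ell(Q)/4$, so $\ell(Q)/4\le h\le3\ell(Q)$ there. Hence the balls $B_Q$, $Q\in\partial S$, have bounded overlap, and (13) gives the claim.

2. Take $u$ and the cubes $K$ from Lemma 3. Let $Q_K$ be the cube of the index attached to $K$, and let $z_K$ be its center. Put
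$$h(x)=\min_K\big(\ell(Q_K)+\tfrac\delta2|x-z_K|\big),\qquad h'(x)=h(x)-\tfrac\delta2\max_K(\varepsilon-|x-z_K|)_+ .$$
Since $|z_K-z_{K'}|\ge\ell(K)/4$ for $K'\neq K$, we have $h(z_K)=\ell(Q_K)$. For small $\varepsilon>0$ both $h$ and $h'$ are mesh functions, and $P^{h'}u-P^hu=\sum_K\Delta_{Q_K}u$. The summands have disjoint supports. By ellipticity $|\cdot|_{\mathbb A}$ is a norm on the span of the wavelets attached to one cube. Therefore
$$|P^{h'}u-P^hu|_{\mathbb A}\ge c\sum_K\ell(K)^{d-2}\ge cN,$$
while $|u|_{\mathbb A}\le C$. □

## 6 Approximation by wavelet expansion

For $\alpha\in\mathbb R$ and $\lambda>0$ we define the thresholding operator
$$\mathcal H^\alpha_\lambda u=\sum_{|c_{\mathfrak s}(u)|>\lambda\ell_{\mathfrak s}^\alpha}c_{\mathfrak s}(u)\psi_{\mathfrak s}.$$
The case studied in [7], [16] and [4] is $\mathbb A=\nabla$, $\alpha=0$.

More generally, for $M\ge1$ we call $w=\sum b_{\mathfrak s}\psi_{\mathfrak s}$ an *$(\alpha,\lambda,M)$-shrinkage* of $u$ if
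$$b_{\mathfrak s}=0\ \text{ whenever }|c_{\mathfrak s}(u)|\le\lambda\ell_{\mathfrak s}^\alpha,\qquad |b_{\mathfrak s}-c_{\mathfrak s}(u)|\le M\lambda\ell_{\mathfrak s}^\alpha\ \text{ for all }\mathfrak s .$$
This covers hard and soft thresholding, as well as quantization. The definition implies
$$|b_{\mathfrak s}-c_{\mathfrak s}(u)|\le M\min\big(|c_{\mathfrak s}(u)|,\lambda\ell_{\mathfrak s}^\alpha\big), \tag{15}$$
so the series for $w$ converges in $L_q$.

**Theorem 4.** *Let $\mathbb A$ be elliptic and satisfy $(C_m)$, and let $\alpha<m$. Every $(\alpha,\lambda,M)$-shrinkage $w$ of $u\in BV^{\mathbb A}$ satisfies $|w|_{\mathbb A}\le CM|u|_{\mathbb A}$.*

*Proof.* Let $S_0=\{Q:a_Q(u)>\lambda\ell(Q)^\alpha\}$. Let $S$ consist of the cubes of $S_0$ and all cubes adjacent to them. Every cube of $S\cup\partial S$ is within two adjacency steps of $S_0$, so (12) gives
$$\sum_{Q\in S\cup\partial S}\lambda\ell(Q)^\alpha\le C|u|_{\mathbb A}. \tag{16}$$
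No cube of $S_0$ lies in $\partial S$. Hence $a_Q(u)\le\lambda\ell(Q)^\alpha$ on $\partial S$, and (13) and (16) give $|P_Su|_{\mathbb A}\le C|u|_{\mathbb A}$. Since $b_{\mathfrak s}=0$ when $Q_{\mathfrak s}\notin S_0$, we have
$$w-P_Su=\sum_{Q_{\mathfrak s}\in S}(b_{\mathfrak s}-c_{\mathfrak s}(u))\psi_{\mathfrak s}.$$
By (16) the semi-norm of this sum is at most $CM|u|_{\mathbb A}$. □

**Corollary 8.** *Let $\mathbb A$ be $\mathbb C$-elliptic and $1\le r<\infty$. For all $u\in BV^{\mathbb A}$ and $\lambda>0$*
$$\Big|\sum_{\|c_{\mathfrak s}(u)\psi_{\mathfrak s}\|_r>\lambda}c_{\mathfrak s}(u)\psi_{\mathfrak s}\Big|_{\mathbb A}\le C|u|_{\mathbb A}.$$

*Proof.* The sum is a shrinkage with $\alpha=d-k-d/r<d-1$ and a fixed $M$. Apply Proposition 2 and Theorem 4. □

We now turn to the converse. The first step of the next proof is standard in the theory of quasi-greedy bases [15], [8].

**Proposition 9.** *Let $\alpha<d-1$, and suppose that $|\mathcal H_\lambda^\alpha u|_{\mathbb A}\le C_1|u|_{\mathbb A}$ for all $u\in BV^{\mathbb A}$ and $\lambda>0$. Ellipticity is not assumed. Then for all such $u$ and $\lambda$*
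$$\sum_{|c_{\mathfrak s}(u)|>\lambda\ell_{\mathfrak s}^\alpha}\ell_{\mathfrak s}^\alpha\le C\lambda^{-1}|u|_{\mathbb A}. \tag{17}$$

*Proof.* Let $\Lambda$ be the index set in (17). For $\Lambda'\subset\Lambda$ put $g_{\Lambda'}=\sum_{\mathfrak s\in\Lambda'}\operatorname{sgn}c_{\mathfrak s}(u)\,\ell_{\mathfrak s}^\alpha\psi_{\mathfrak s}$. Comparing coefficients we see that
$$g_\Lambda=\int_\lambda^\infty(\mathcal H_\lambda^\alpha u-\mathcal H_\tau^\alpha u)\,\tau^{-2}d\tau,$$
so $|g_\Lambda|_{\mathbb A}\le2C_1\lambda^{-1}|u|_{\mathbb A}$. For finite $\Lambda'$ and $\varepsilon>0$ we have $\mathcal H_1^\alpha(g_\Lambda+\varepsilon g_{\Lambda'})=(1+\varepsilon)g_{\Lambda'}$. Letting $\varepsilon\to0$ gives $|g_{\Lambda'}|_{\mathbb A}\le C_1|g_\Lambda|_{\mathbb A}$. Thus the measures $\nu_{\mathfrak s}=\ell_{\mathfrak s}^\alpha\mathbb A\psi_{\mathfrak s}$ satisfy, for every choice of signs,
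$$\Big\|\sum_{\mathfrak s\in\Lambda'}\pm\nu_{\mathfrak s}\Big\|\le4C_1^2\lambda^{-1}|u|_{\mathbb A}. \tag{18}$$

Given an integer $L$, split all indices into finitely many classes with the following property. Two distinct indices in one class either have levels differing by at least $L$, or have the same level and disjoint cubes $Q^*$. Let $\Lambda'\subset\Lambda$ be a finite subset of one class. The sets
$$O_{\mathfrak s}=Q_{\mathfrak s}^*\setminus\bigcup\{Q^*_{\mathfrak s'}:\mathfrak s'\in\Lambda',\ \ell_{\mathfrak s'}<\ell_{\mathfrak s}\},\qquad\mathfrak s\in\Lambda',$$
are disjoint. By convexity, the average over signs of the left hand side of (18) is at least $\sum_{\Lambda'}|\nu_{\mathfrak s}|(O_{\mathfrak s})$.

We have $\|\nu_{\mathfrak s}\|\ge c\ell_{\mathfrak s}^\alpha$. In both the $C^k$ case and the Haar case,
$$|\nu_{\mathfrak s}|(Q^*_{\mathfrak s'})\le C\ell_{\mathfrak s}^\alpha(\ell_{\mathfrak s'}/\ell_{\mathfrak s})^{d-1}\qquad\text{for }\ell_{\mathfrak s'}<\ell_{\mathfrak s}.$$
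For a fixed $\mathfrak s'$ this quantity is non-zero for boundedly many $\mathfrak s$ of each coarser level. Consequently
$$\sum_{\Lambda'}|\nu_{\mathfrak s}|(O_{\mathfrak s})\ge\big(c-C2^{-L(d-1-\alpha)}\big)\sum_{\Lambda'}\ell_{\mathfrak s}^\alpha .$$
Fix $L$ so that the bracket is at least $c/2$, and add over the classes. □

We can now prove the main result.

**Theorem 5.** *Under the standing assumptions of Section 2 the following are equivalent.*

1. *There is a constant $C$ such that $|\mathcal H^0_\lambda u|_{\mathbb A}\le C|u|_{\mathbb A}$ for all $u\in BV^{\mathbb A}$ and $\lambda>0$.*
2. *The operator $\mathbb A$ is elliptic and canceling.*

*If they hold, then also $|\mathcal G_Nu|_{\mathbb A}\le C|u|_{\mathbb A}$ for all $N$, where $\mathcal G_Nu$ is the sum of $N$ terms of the expansion with the largest $|c_{\mathfrak s}(u)|$.*

*Proof.* Condition 2 implies condition 1 by Theorem 4 with $m=1$ and $\alpha=0$. The same theorem covers $\mathcal G_N$. Indeed, either $\mathcal G_Nu=u$, or $\mathcal G_Nu$ is a $(0,\lambda,2)$-shrinkage of $u$, where $2\lambda$ is the smallest retained modulus.

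Assume condition 1 and let $u\in C_c^\infty$ with $|u|_{\mathbb A}\le1$. By (17) all $|c_{\mathfrak s}(u)|$ are at most $C$, and at most $C2^l$ of them exceed $2^{-l}$. We have $|\nabla^{k-1}\psi_{\mathfrak s}|\le C\ell_{\mathfrak s}^{1-d}\mathbf 1_{Q^*_{\mathfrak s}}$. For $p=d/(d-1)$, Lemma 1 gives
$$\|\nabla^{k-1}u\|_p\le C\sum_{l\ge0}2^{-l}\Big\|\sum_{|c_{\mathfrak s}(u)|>2^{-l}}\ell_{\mathfrak s}^{1-d}\mathbf 1_{Q^*_{\mathfrak s}}\Big\|_p\le C\sum_{l\ge0}2^{-l}2^{l/p}\le C .$$
By Theorem 1 the operator is elliptic and canceling. □

REMARK: The Haar system cannot be used for BD. For the symmetric gradient every finite Haar sum $g$ satisfies $|g|_{BV}\le C|g|_{\mathbb A}$, since both sides are comparable to the integral of its jumps. If Haar thresholding were stable, letting $\lambda\to0$ would give $\|\nabla u\|_1\le C\|\mathbb Au\|_1$ on $C_c^\infty$, contrary to [10].

REMARK: In general the condition $\alpha<m$ cannot be relaxed to $\alpha\le m$. Take $\mathbb A=\nabla$, the Haar system and $u=\mathbf 1_{[0,1/3]\times[0,1]^{d-1}}$. All non-zero terms of levels $j\ge0$ have supremum norm $1/3$, and the other terms are smaller. Multiply the terms of levels $0,2,\dots,2N-2$ by $1+\varepsilon$, which changes the variation arbitrarily little. Then $\mathcal H^{d-1}_{1/3}$ retains exactly these terms. Their sum vanishes outside the unit cube and exceeds $N/3$ on the section $x_1=1/3$ of this cube, so its variation is at least $N/3$. We do not claim that Theorem 4 gives the full range of $\alpha$ for every operator.

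## 7 Minimizing U functionals

For $f\in L_q$ and $t>0$ put
$$U(f,t)=\inf_{g\in BV^{\mathbb A}}\big(\|f-g\|_q^q+t|g|_{\mathbb A}\big).$$
In this section we take
$$\alpha=d-\frac{kq}{q-1},\qquad\lambda=t^{1/(q-1)},\qquad\mathcal H=\mathcal H_\lambda^\alpha .$$
For $q=2$ the operator $\mathcal H$ retains the orthonormal coefficients whose modulus exceeds $t\ell_{\mathfrak s}^{d/2-k}$.

**Theorem 6.** *Let $\mathbb A$ be elliptic and satisfy $(C_m)$, and let $1<q<\infty$ be such that $d-kq/(q-1)<m$. Then for all $f\in L_q$ and $t>0$*
$$\|f-\mathcal Hf\|_q^q+t|\mathcal Hf|_{\mathbb A}\le C\,U(f,t). \tag{19}$$
*In particular, if $\mathbb A$ is $\mathbb C$-elliptic, then (19) holds for every $1<q<\infty$.*

*Proof.* Write $\lambda_{\mathfrak s}=\lambda\ell_{\mathfrak s}^\alpha$ and $h_Q=(t\ell(Q)^{-k})^{1/(q-1)}$. For $Q=Q_{\mathfrak s}$ we have
$$\lambda_{\mathfrak s}=h_Q\ell(Q)^{d-k},\qquad\lambda_{\mathfrak s}|\psi_{\mathfrak s}|\le Ch_Q\mathbf 1_{Q^*},\qquad h_Q^q|Q|=t\lambda_{\mathfrak s}. \tag{20}$$

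Fix $g\in BV^{\mathbb A}$. Put $r=f-g$ and $\Lambda=\{\mathfrak s:|c_{\mathfrak s}(r)|>\lambda_{\mathfrak s}/2\}$. Let $w$ have the coefficients of $\mathcal Hg$ on $\Lambda$ and those of $\mathcal Hf$ outside $\Lambda$. These coefficients vanish when $|c_{\mathfrak s}(g)|\le\lambda_{\mathfrak s}/2$, and they always differ from $c_{\mathfrak s}(g)$ by at most $3\lambda_{\mathfrak s}/2$. So $w$ is an $(\alpha,\lambda/2,3)$-shrinkage of $g$, and Theorem 4 gives
$$|w|_{\mathbb A}\le C|g|_{\mathbb A}. \tag{21}$$

Let $S_l=\{Q:a_Q(g)>2^{-l}\lambda\ell(Q)^\alpha\}$. By (15) and (20),
$$|g-w|\le C\sum_{l\ge0}2^{-l}\sum_{Q\in S_l}h_Q\mathbf 1_{Q^*}.$$
By (12) and (20), $\sum_{Q\in S_l}h_Q^q|Q|\le C2^lt|g|_{\mathbb A}$. Since $q>1$, Lemma 1 and summation over $l$ give
$$\|g-w\|_q^q\le Ct|g|_{\mathbb A}. \tag{22}$$

The coefficients of $e=\mathcal Hf-w$ vanish outside $\Lambda$. On $\Lambda$ they are bounded by $|c_{\mathfrak s}(r)|+2\lambda_{\mathfrak s}\le5|c_{\mathfrak s}(r)|$. Unconditionality gives
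$$\|e\|_q\le C\|r\|_q. \tag{23}$$

Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For $x\in Q=Q_{\mathfrak s}$ we have $|c_{\mathfrak s}(r)|\le C\ell(Q)^{d-k}\mathcal Mr(x)$. Hence $t|c_{\mathfrak s}(r)|\le Ch_Q^{q-1}\int_Q\mathcal Mr$. If $\mathfrak s\in\Lambda$, then (20) also gives $h_Q\le C\mathcal Mr$ on $Q$. Summing a geometric series at each point, we get
$$t|e|_{\mathbb A}\le C\int\mathcal Mr(x)\sum_{Q\ni x,\ h_Q\le C\mathcal Mr(x)}h_Q^{q-1}\,dx\le C\|\mathcal Mr\|_q^q\le C\|r\|_q^q. \tag{24}$$

We have $\mathcal Hf=w+e$ and $f-\mathcal Hf=r+(g-w)-e$. So (21)–(24) bound the left hand side of (19) by $C(\|f-g\|_q^q+t|g|_{\mathbb A})$, and we take the infimum over $g$. The last assertion follows from Proposition 2, since $kq/(q-1)>1$. □

For the Sobolev exponent, and for the quadratic functional of a first order elliptic operator, our conditions are also necessary.

**Theorem 7.**

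1. *Let $k<d$ and $q=d/(d-k)$. Then (19) holds for all $f$ and $t$ if and only if $\mathbb A$ is elliptic and canceling.*
2. *Let $\mathbb A$ be elliptic of order one and let $q=2$. Then (19) holds for all $f$ and $t$ if and only if $\mathbb A$ is $\mathbb C$-elliptic.*

*Proof.* We have $\alpha=0$ in the first case and $\alpha=d-2$ in the second, so sufficiency is contained in Theorem 6. Conversely, since $U(f,t)\le t|f|_{\mathbb A}$, inequality (19) implies $|\mathcal H^\alpha_\lambda f|_{\mathbb A}\le C|f|_{\mathbb A}$ for all $f\in BV^{\mathbb A}$ and $\lambda>0$. In the first case we apply Theorem 5. In the second case Proposition 9 gives (17) with $\alpha=d-2$. By Lemma 3 this is impossible unless $\mathbb A$ is $\mathbb C$-elliptic. □
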